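# EMPIRICAL BAYES WAVELET THRESHOLDS WITH ESTIMATED SLAB, ESTIMATED NOISE LEVEL AND DEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

> Johnstone and Silverman proved that thresholds chosen level by level by marginal maximum likelihood attain the minimax rates over Besov bodies, for $q$th power losses with $0<q\le2$. Their theorem requires a fixed slab, a known noise level and independent coefficients. The estimator recommended on the basis of their simulations has none of these features.
>
> We prove the same rates, for all $0<q<\infty$, with the three restrictions removed together. The slab may be selected from an infinite-dimensional class in any data-dependent way. The noise level may be estimated by the median absolute deviation. The effective sample size at a level may be any positive power of its resolution. In particular, the result covers the translation-invariant estimator with pooled likelihood.
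>
> Two boundaries are also located. If the likelihood may make the slab arbitrarily wide, the quasi-Cauchy slab remains rate optimal for every Besov index $p$, whereas in the regular zone the Laplace slab is optimal if and only if $p\ge1$. For $q<1$, a case left open by Johnstone and Silverman, the posterior mean can attain the optimal rate for the $\sigma$th derivative at smoothness $\alpha$ if $p(2\alpha+1)>2\sigma+1$. It loses a power of the sample size under the reverse strict inequality.

## 1. Introduction.

### 1.1. *Background.*

Suppose a function $f$ is observed with Gaussian noise at $N$ equally spaced points. The method of Johnstone and Silverman [11, 12] gives the standardized wavelet coefficients at each level the prior
$$(1-w)\delta_0+w\gamma, \tag{1}$$
where the *slab* $\gamma$ is a heavy-tailed density. The weight $w$ is fitted by marginal maximum likelihood, and the data are thresholded where the posterior median leaves zero. Theorem 1 of [12] shows that this gives the minimax rate over the Besov bodies $b^\alpha_{p,\infty}$, for $f$ and its derivatives, under $q$th power loss with $q\le2$.

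The procedure recommended in Sections 3 and 4 of [12] differs from the one analyzed there in three ways. The scale of the slab is fitted along with $w$. The noise level is estimated from the finest coefficients. The translation-invariant transform [6] is used, and one likelihood is formed from all the strongly dependent coefficients of a level. Theory for a fitted scale is set aside in [11], Section 2.2. The effect of estimating the noise level and the behavior of the posterior mean for $q\le1$ are left as open questions in [12], Sections 1.4 and 7.3.

### 1.2. *Results and method of proof.*

Our main result, Theorem 1, contains Theorem 1 of [12] and extends it in the following respects, all at once.

- The slab may depend on the data, and two of the three conditions placed on it in [12] are dropped.
- The noise level may be unknown.
- The covariance matrix at a level may be singular, as for the translation-invariant transform, or have correlations decaying at an arbitrarily slow polynomial rate.
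- The loss index may be any $q\in(0,\infty)$.

No logarithmic factor is paid for these extensions, and the remainder term for the unmodified threshold becomes smaller. Theorem 2 shows that the one new condition, needed when the slab can be arbitrarily wide, is necessary. Theorem 3 treats the posterior mean for $q\le1$.

The analysis in [11] rests on moments of the score, which is a sum of independent terms when the slab is fixed. We use instead two inequalities that hold for every data vector. The first says that the residuals of the fit have sub-Gaussian empirical tails. The second bounds the threshold from below in terms of a goodness-of-fit statistic that does not involve the slab. Dependence in the noise then matters only through that statistic.

### 1.3. *Other approaches and related work.*

The marginal maximum likelihood posterior has since been studied by Castillo and Mismer [2], Castillo and Szabó [4] and Castillo and Roquain [3], with a fixed slab and independent noise of known variance. We know of no earlier Besov rate theory for the jointly fitted scale or the pooled translation-invariant likelihood.

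For squared error, penalized least squares attains the exact rates [1], also when the covariance at each level has bounded condition number [10]. In white noise, Zhang [17] attains the exact minimax constants, which we do not attempt. Jiang and Zhang [9] compare false discovery rate thresholds with the best soft threshold under squared error, and our Theorem 4 has a similar form.

For $L_q$ losses with independent noise, adaptive procedures include those of Lepski, Mammen and Spokoiny [15], Juditsky [13] and Schmidt-Hieber [16]. The recent method of Lacour, Massart and Rivoirard [14] uses a penalty depending on $q$, and its bound has an extra logarithm in part of the regular zone when $q>2$.

Our measure of effective sample size, and the use of a Gaussian Brascamp–Lieb inequality to exploit it, appear in Han and Zhang [8]. They obtain Hellinger rates, up to logarithms, for a nonparametric composite likelihood estimate. We use the inequality in the form given by Chen, Dafnis and Paouris [5]. The summation over levels in Section 4.6 follows [7] and [12].

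### 1.4. *Structure of the paper.*

Section 2 defines the estimators and Section 3 states the results. Section 4 proves an oracle inequality for one sequence and deduces the main theorem. Section 5 proves Theorems 2 and 3.

## 2. Mixture priors and estimators.

We write $\varphi$ for the standard normal density and $\tilde\Phi$ for its upper tail. For a vector $Z$ of length $n$, angle brackets denote an average over coordinates, so that $\langle F(Z)\rangle=n^{-1}\sum_iF(Z_i)$. The letters $c,c'$ denote positive constants that may change at each appearance. A single constant $\Omega\ge1$ is used in all the assumptions, each of which becomes weaker as $\Omega$ increases.

### 2.1. *Slabs and posterior quantities.*

Let $\Gamma$ be the class of even densities $\gamma$, nonincreasing on $[0,\infty)$, such that
$$|\log\gamma(u)-\log\gamma(u')|\le\Omega|u-u'|.$$
For suitable $\Omega$, it contains the Laplace density and the quasi-Cauchy density of [12].

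Put $g=\gamma\star\varphi$ and $h=g/\varphi$. Under (1), an observation with unit noise variance has marginal density $f_{w,\gamma}=(1-w)\varphi+wg$. The posterior odds and posterior probability of a nonzero mean are
$$O(z)=\frac{w\,h(z)}{1-w},\qquad \pi(z)=\frac{O(z)}{1+O(z)},$$
with $\pi=1$ if $w=1$. The posterior mean is $\pi(z)\mu_1(z)$, where $\mu_1=(\log h)'$. The posterior median vanishes exactly when $|z|\le t=t(w,\gamma)$, where
$$\int_0^\infty2\sinh(tu)\,e^{-u^2/2}\gamma(u)\,du=\frac{1-w}{w}. \tag{2}$$
Thus $t$ decreases continuously from $\infty$ to $0$ as $w$ runs over $(0,1]$.

### 2.2. *Fitting the prior.*

Let $Z_1,\dots,Z_n$ be standardized data. Fix a number $m\ge3$, which plays the role of the sample size, and a finite cap $\bar t\ge(2\log m)^{1/2}$. Whatever the dependence among the $Z_i$, define
$$\ell(w,\gamma)=\sum_i\log f_{w,\gamma}(Z_i).$$
Call $(w,\gamma)$ *feasible* if $t(w,\gamma)\le\bar t$. The function $\ell$ is concave in $w$, and
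$$\frac{\partial\ell}{\partial w}=\frac{n\{\langle\pi(Z)\rangle-w\}}{w(1-w)}. \tag{3}$$

*Method I: selected slab.* Let $\hat\gamma$ be any measurable function of the data with values in $\Gamma$ and with $\hat\gamma(0)\ge1/\Omega$. Let $\hat w$ maximize $\ell(w,\hat\gamma)$ over feasible $w$. This includes a fixed slab, joint maximization over $w$ and a scale in a compact subinterval of $(0,\infty)$, and maximization over all mixtures of such scales.

*Method II: free scale.* Fix $\gamma_1\in\Gamma$ and $0<\lambda\le1$ with $\gamma_1(0)\ge1/\Omega$ and
$$\gamma_1(u)\ge\gamma_1(0)\exp(-\Omega|u|^\lambda). \tag{4}$$
Put $\gamma_b(u)=b\gamma_1(bu)$ and $g_b=\gamma_b\star\varphi$. Let $(\hat w,\hat b)$ maximize $\ell(w,\gamma_b)$ over feasible pairs in $(0,1]^2$, and set $\hat\gamma=\gamma_{\hat b}$.

In Method II the slab may be arbitrarily wide. Any other finite upper limit on $b$ is obtained by rescaling $\gamma_1$. The Laplace slab satisfies (4) with $\lambda=1$, and the quasi-Cauchy slab satisfies it for every $\lambda\in(0,1]$. The maximum exists: by (2), feasibility implies $(1-w)\varphi(\bar t)\le wb\gamma_1(0)$, so $w$ stays away from zero and $\ell\to-\infty$ as $b\to0$.

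### 2.3. *Shrinkage rules.*

Write $\hat t=t(\hat w,\hat\gamma)$. For $A\ge0$, the modified threshold of [12], with $m$ in place of $n$, is
$$T=\begin{cases}t_A,&\text{if }A>0\text{ and }\hat t>t_*,\\ \hat t,&\text{otherwise},\end{cases}$$
where
$$t_*^2=2\log m-5\log\log m,\qquad t_A^2=2(1+A)\log m.$$
Since $t_*^2\ge(2-5/e)\log m$, we always have $T\le c\hat t$.

Each $Z_i$ is replaced by $\eta(Z_i)$, where
$$\eta(z)\text{ lies between }0\text{ and }z,\qquad |z-\eta(z)|\le T+c_0, \tag{5}$$
for a fixed $c_0$. We call $\eta$ a *thresholding rule* if it also vanishes on $[-T,T]$. Hard and soft thresholding are examples. The posterior median and mean are computed with slab $\hat\gamma$ and the weight whose threshold is $T$. By Lemma 1 below, both satisfy (5).

## 3. Theoretical results.

### 3.1. *A model for the observed coefficients.*

Fix a coarsest level $L\ge0$, and let $N\ge3$ and $2^{J-1}\le N\le2^J$. Level $j\ge L$ consists of $H_j\ge1$ vectors $\theta_{j,l}$, each of length $K_j\in[2^{j-1},2^j]$. An orthogonal transform has $H_j=1$. For the translation-invariant transform, $l$ indexes the choice of origin.

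For $j<J$ we observe
$$Y_{j,l}=\theta_{j,l}+\epsilon\,\xi_{j,l},\qquad\epsilon=N^{-1/2}.$$
The $n_j=H_jK_j$ noise variables at level $j$ are jointly Gaussian, with zero means, unit variances and covariance matrix $\Sigma_j$. We assume that, in operator norm,
$$\|\Sigma_j\|\le\Omega n_j/m_j,\qquad m_j\ge3,\qquad \Omega^{-1}2^{\delta j}\le m_j\le\Omega2^{\delta j}, \tag{6}$$
for some $0<\delta\le1$. The estimator uses $m_j$, but not $\Sigma_j$. Nothing is assumed about dependence between levels.

If the noise level is known, put $\hat\epsilon=\epsilon$. Otherwise let $\hat\epsilon$ be the median of the absolute observations at level $J-1$, divided by the upper quartile of $N(0,1)$. At each level $L\le j<J$, apply Section 2 to all $n_j$ entries of $Y_j/\hat\epsilon$, with $m=m_j$, and multiply the result by $\hat\epsilon$. Set $\hat\theta_{j,l}=0$ for $j\ge J$. The scaling coefficients form a level $L-1$, with vectors of length at most $2^L$ and noise variance $\epsilon^2$, and are estimated by their observed values.

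The risk is
$$R_{N,q,s}(\theta)=\sum_{j\ge L-1}R_j,\qquad R_j=2^{sqj}H_j^{-1}\sum_{l}E\|\hat\theta_{j,l}-\theta_{j,l}\|_q^q .$$

The *standard model* has $H_j=1$, $\Sigma_j=I$, $m_j=K_j\vee3$, $\delta=1$, cap $(2\log m_j)^{1/2}$ and known noise level. This is the setting of Theorem 1 of [12].

### 3.2. *Risk bounds over Besov bodies.*

Define
$$a=\alpha+\tfrac12-\tfrac1p,\qquad s=\sigma+\tfrac12-\tfrac1q,$$
$$r=\frac{\alpha-\sigma}{2\alpha+1},\qquad r'=\frac{a-s}{2a},\qquad r''=\alpha-\sigma-\Big(\frac1p-\frac1q\Big)_+ .$$
The exponent $r'$ is needed only when $ap\le sq$. Let $\Theta(C)$ be the set of arrays with $\|\theta_{j,l}\|_p\le C2^{-aj}$ for all $j\ge L$ and all $l$.

**THEOREM 1.** *Let $0<p\le\infty$, $0<q<\infty$, $\sigma\ge0$ and $r''>0$. Assume (6) and*
$$sq+1\le\delta(1+A). \tag{7}$$
*Use Method I, or Method II with $\lambda\le p$, with known or estimated noise level. Let $\eta$ be any thresholding rule or, if $q>1$, the posterior mean. Then, for all $C>0$,*
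$$\sup_{\theta\in\Theta(C)}R_{N,q,s}(\theta)\le c\{\Lambda(C,N)+C^qN^{-r''q}+N^{-q/2}\log^\nu N\}, \tag{8}$$
*where*
$$\Lambda(C,N)=\begin{cases}C^{(1-2r)q}N^{-rq},&ap>sq,\\ C^{(1-2r')q}N^{-r'q}\log^{r'q+1}N,&ap=sq,\\ C^{(1-2r')q}N^{-r'q}\log^{r'q}N,&ap<sq.\end{cases}$$
*If (7) is strict, $\nu=0$. Otherwise $\nu=(q+1)/2$ for $A>0$ and $\nu=(q+3)/2$ for $A=0$. The constant $c$ depends only on $\alpha,p,\sigma,q,A,\delta,\lambda,\Omega,c_0$ and $L$.*

*The middle term of (8) can be omitted for arrays vanishing at levels $j\ge J$, provided that the noise level is known or $C\le N^\alpha$.*

REMARKS. In the standard model, (7) is the condition $sq\le A$ of [12]. For $\alpha\ge1/p$ and fixed $C$, the term $\Lambda(C,N)$ dominates (8) and is the minimax rate in that model; see [7] and [12], Section 5.2. When $sq=A=0$, the exponent $\nu$ in [12] is $3+(q-p\wedge2)/2$, which exceeds ours by at least $1/2$.

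If $H_j=1$ and the correlations within a level are at most $c|i-k|^{-\delta}$ in absolute value, with $\delta<1$, then (6) holds by summing rows. Dependence of this strength requires a larger $A$, but leaves $\Lambda(C,N)$ unchanged. Noise variances that differ between levels by known factors, bounded above and below, are handled by rescaling.

### 3.3. *The translation-invariant estimator.*

Suppose that $f(t_i)$, $i=1,\dots,N=2^J$, is observed with independent normal errors. Their variance, taken to be one, need not be known. Apply a periodic orthogonal wavelet transform to every circular shift of the data, and fit one prior per level from the pooled likelihood, with $m_j=2^j\vee3$ and $A=0$. Let $\hat f$ be the average of the reconstructions. This is the construction in Section 1.4 of [12].

**COROLLARY 1.** *Let $\alpha>(1/p-1/2)_+$ and $C\le N^\alpha$. Suppose the transform of every circular shift of $(N^{-1/2}f(t_i))$ satisfies $\|\theta_j\|_p\le C2^{-aj}$ for $L\le j<J$. Then, for the methods and rules of Theorem 1,*
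$$N^{-1}\sum_iE\{\hat f(t_i)-f(t_i)\}^2\le c\{C^{2/(2\alpha+1)}N^{-2\alpha/(2\alpha+1)}+N^{-1}\log^{5/2}N\}.$$

For example, with the Haar transform the hypothesis holds with $\alpha=p=1$ for functions of bounded variation. The Laplace slab with free scale therefore attains the rate $N^{-2/3}$ on that class.

### 3.4. *When can the scale be left free?*

The condition $\lambda\le p$ for Method II cannot be weakened.

**THEOREM 2.** *Consider Method II in the standard model with $K_j=2^j$, any $A\ge0$ and any thresholding rule. Suppose that, in addition to (4), $\gamma_1(u)\le\Omega\exp(-|u|^\lambda/\Omega)$. If $p<\lambda$ and $\alpha>\sigma\ge0$, then for fixed $C$ and large $N$,*
$$\sup_{\theta\in\Theta(C)}R_{N,q,s}(\theta)\ge c\,(N^{-1}\log N)^{rq}.$$

Thus, in the regular zone $ap>sq$ of Theorem 1 with $\alpha\ge1/p$, the Laplace slab with free scale is rate optimal if and only if $p\ge1$. For $p<1$ its rate is no better than that of the universal threshold. By Theorem 1, either a positive lower limit on $b$ or a quasi-Cauchy slab restores the optimal rate.

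### 3.5. *The posterior mean for $q\le1$.*

**THEOREM 3.** *Let $\eta$ be the posterior mean, and let $0<q\le1$, $\sigma\ge0$ and $r''>0$.*

(a) *Assume (6), and use Method I, or Method II with $\lambda\le p$, with known or estimated noise level. If*
$$p(2\alpha+1)>2\sigma+1\quad\text{and}\quad\sigma+\tfrac12<\delta(1+A),$$
*then (8) holds with $\nu=0$.*

(b) *In the standard model with $K_j=2^j$ and a fixed slab, suppose that $q<1$, $\alpha\ge1/p$ and $p(2\alpha+1)<2\sigma+1$. There is a $c'>0$ such that, for every $A\ge0$, fixed $C$ and large $N$,*
$$\sup_{\theta\in\Theta(C)}R_{N,q,s}(\theta)\ge N^{c'}\Lambda(C,N).$$

Under the assumptions of [12], part (a) applies whenever $\sigma<1/2$. In particular, for the function itself the posterior mean is rate optimal for every $q\le1$. The indices $p=q=1/2$, $\alpha=4$, $\sigma=3$ give an instance of part (b).

## 4. Proofs of main results.

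### 4.1. *An oracle inequality for one sequence.*

Let $X=\mu+\xi\in\mathbb R^n$, where $\xi\sim N(0,\Sigma)$, the diagonal entries of $\Sigma$ are one, and $\|\Sigma\|\le\Omega n/m$. Let $v>0$ be an estimate of the unit noise level, depending on $X$ in any way, such that
$$P(v<v_0)\le\Omega\exp(-m^{1/2}/\Omega),\qquad v_0=1-m^{-1/4}. \tag{9}$$
Apply Section 2 to $Z=X/v$ and put $\hat\mu_i=v\eta(Z_i)$.

For Method I, set $M=1$ and $\lambda=1$. For Method II, set $M=(1+\langle|Z|^\lambda\rangle)^{1/\lambda}$. Define
$$U=v\{\log(eM)\}^{1/2},\qquad Q=1+(EU^{2q})^{1/2},$$
$$D(\tau)=\langle(|\mu|\wedge\tau)^q\rangle,\qquad\omega(\tau)=\tau^{q-1}\varphi(\tau),\qquad\Psi(\mu)=\inf_{\tau\ge1}\{D(\tau)+\omega(\tau)\}.$$

**THEOREM 4.** *Let $0<q<\infty$, and let $\eta$ be a thresholding rule or, if $q>1$, the posterior mean. For every $\mu\in\mathbb R^n$,*
$$E\langle|\hat\mu-\mu|^q\rangle\le cQ\{\Psi(\mu)+e_A(m)\},$$
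*where $e_0(m)=m^{-1}(\log m)^{(q+1)/2}$ and $e_A(m)=m^{-1-A}(\log m)^{(q-1)/2}$ for $A>0$. The constant depends only on $q,A,\lambda,\Omega$ and $c_0$.*

The benchmark $\Psi(\mu)$ is at most a multiple of the risk of the best soft threshold for this $\mu$. Indeed, soft thresholding at $\tau$ errs by at least $|\mu_i|\wedge\tau$ with probability at least $1/2$, and by at least one with probability at least $\tilde\Phi(\tau+1)$. For $\tau\ge1$ its risk is therefore at least $c\{D(2\tau)+\omega(2\tau)\}$, and for $\tau<1$ it is bounded below.

In what follows, $\tau_0$ is a sufficiently large constant, depending only on $q$ and $\Omega$.

### 4.2. *Properties of the posterior.*

For a fixed slab, facts of the following kind are in [11]. We need them uniformly over $\Gamma$. Put $t_1=2\Omega+2$.

**LEMMA 1.** *Let $\gamma\in\Gamma$ and $t=t(w,\gamma)$.*

(a) *For $x\ge0$, we have $(x-\Omega)_+\le\mu_1(x)\le x$ and*
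$$h(x)\ge h(0)e^{x^2/2-\Omega x},\qquad h(x)\ge c\gamma(0)e^{x^2/4}.$$

(b) *If $w<1$, then $O(t)>1$. If $t\ge t_1$, then $O(t)\le2$.*

(c) *The posterior median and mean lie between $0$ and $z$, and within $t+c$ of $z$.*

(d) *For the rules of Theorem 4 there is a $\kappa>1$ such that, whenever $T\ge\tau\ge t_1$,*
$$|\eta(z)|^q\le c|z|^q\chi_\tau(z),\qquad\chi_\tau(z)=\min\{1,e^{\kappa(z^2-\tau^2)/2}\}.$$

PROOF. The density $g$ is even and unimodal, and $|(\log g)'|\le\Omega$. Also
$$h(x)=\int_0^\infty2\cosh(xu)e^{-u^2/2}\gamma(u)\,du$$
increases on $[0,\infty)$, and $g(0)\ge\gamma(0)\int\varphi(u)e^{-\Omega|u|}du$. Since $\mu_1(x)=x+(\log g)'(x)$, part (a) follows.

From (2) and $\cosh-1\le\sinh<\cosh$ we get
$$h(t)-h(0)\le(1-w)/w<h(t).$$
For $t\ge t_1$, part (a) gives $h(t)\ge2h(0)$. This proves (b).

For (c), take $z\ge0$. The slab posterior has density proportional to $\varphi(z-u)\gamma(u)$. By symmetry and unimodality it gives mass at most $1/2$ to each of $(-\infty,0)$ and $(z,\infty)$, so the median lies in $[0,z]$. So does the mean, by (a). It remains to consider $z\ge t+t_1$, where (a) and (b) give $O(z)\ge e^{z-t}>3$.

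The mean then differs from $z$ by at most $ze^{t-z}+\Omega\le t+1+\Omega$. The slab posterior gives the set $|u-z|>y$ mass at most
$$\int_{|x|>y}\varphi(x)e^{\Omega|x|}dx\Big/\int\varphi(x)e^{-\Omega|x|}dx,$$
which is below $1/4$ for some $y=y(\Omega)$. Hence $[z-y,z+y]$ has posterior probability at least $9/16$ and contains the median.

Part (d) is immediate for thresholding rules, with $\kappa=2$. For the mean, $|\eta(z)|\le|z|\pi(z)$. For $|z|\le\tau$, parts (a) and (b) give
$$\pi(z)\le O(z)\le2\exp\{-(\tau^2-z^2)/2+\Omega(\tau-|z|)\}.$$
As $(\tau-|z|)^2\le\tau^2-z^2$, the claim holds with $\kappa=(1+q)/2<q$. □

### 4.3. *The residuals.*

The next lemma holds for every data vector.

**LEMMA 2.** *For $t_1\le x\le\hat t$,*
$$\langle I[|Z|\ge x]\rangle\le c\,(Me^{-x^2/4})^{\lambda/(1+\lambda)}. \tag{10}$$
*Consequently, for every $\mathcal I\subset\{1,\dots,n\}$ and $\tau\ge1$,*
$$n^{-1}\sum_{i\in\mathcal I}|X_i-\hat\mu_i|^q\le cU^q\{\tau^q|\mathcal I|/n+e^{-\tau^2}\}. \tag{11}$$

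PROOF. Write $2\rho$ for the left side of (10), and assume $\rho>0$. Since $\hat t>0$, we have $\hat w<1$. Increasing $w$ preserves feasibility, so (3) gives
$$\langle\pi(Z)\rangle\le\hat w \tag{12}$$
at the fitted prior. By Lemma 1(b), $O(x)\le2$, so $\pi(x)\ge\hat wh(x)/3$. Therefore
$$2\rho\le3/h(x)\le ce^{-x^2/4}/\hat\gamma(0). \tag{13}$$
This proves (10) for Method I.

For Method II, put $b=\rho^{1/\lambda}/M\le1$. It suffices to show that
$$\rho b\le ce^{-x^2/4}. \tag{14}$$
If $\hat b\ge b$, this follows from (13). Suppose then that $\hat b<b$, and put $w=\rho+(1-\rho)\hat w$.

If $(w,\gamma_b)$ is not feasible, its threshold exceeds $x$. Lemma 1(b) then gives $\rho g_b(x)/\varphi(x)\le2$, and (14) follows from Lemma 1(a).

If $(w,\gamma_b)$ is feasible, we compare likelihoods. Let $\psi(z)=\Omega b^\lambda(1+|z|^\lambda)$, so that $\langle\psi(Z)\rangle=\Omega\rho$. By (4), Jensen's inequality and $\lambda\le1$,
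$$g_b(z)\ge b\gamma_1(0)e^{-\psi(z)}\ge g_{\hat b}(z)e^{-\psi(z)}.$$
Write $f_0=f_{\hat w,\hat\gamma}$ and
$$f_1=f_{w,\gamma_b}=(1-\rho)\{(1-\hat w)\varphi+\hat wg_b\}+\rho g_b.$$
Then $f_1\ge(1-\rho)e^{-\psi}f_0$ everywhere. For $|z|\ge x$ we use instead the bounds $f_1(z)\ge\rho b\gamma_1(0)e^{-\psi(z)}$ and $f_0(z)\le f_0(x)\le3\varphi(x)$. Since $f_0$ maximizes the likelihood,
$$0\ge\langle\log(f_1/f_0)(Z)\rangle\ge-\Omega\rho+\log(1-\rho)+2\rho\log\frac{\rho b\gamma_1(0)}{3\varphi(x)}.$$
As $\rho\le1/2$, we have $\log(1-\rho)\ge-2\rho$. Hence $\rho b\le c\varphi(x)$, which completes the proof of (10).

Now put $y_i=\{(|Z_i|\wedge\hat t)^2-4\log M\}_+^{1/2}$. By (5) and $T\le c\hat t$,
$$|X_i-\hat\mu_i|\le cv(1+|Z_i|\wedge\hat t)\le cU(1+y_i).$$
By (10), $\langle I[y\ge x]\rangle\le ce^{-c'x^2}$ for $x\ge t_1$. Integrating this tail gives $\langle y^qI[y>c_2\tau]\rangle\le ce^{-\tau^2}$ for a large constant $c_2$. Splitting the sum according to whether $y_i>c_2\tau$ proves (11). □

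### 4.4. *A lower bound on the threshold.*

For $x\ge0$, put $P_0(x)=2\tilde\Phi(x)$ and
$$k(x)=x\exp\{-|x^2-\tau^2|/2+\Omega|x-\tau|\},\qquad k^*(x)=xe^{-|x^2-\tau^2|/8}.$$
Using $(x-\tau)^2\le|x^2-\tau^2|$ and $P_0\le c\varphi$, we find
$$k\le ck^*,\qquad kP_0^{1/2}\le c\varphi(\tau)^{1/2}k^*,\qquad4\le\int_0^\infty k^*\le8. \tag{15}$$
The following statistic does not involve the slab:
$$V_\tau=\int_0^\infty\{\langle I[|Z|>x]\rangle-P_0(x)\}_+\,k(x)\,dx.$$

**LEMMA 3.** *Let $c_1=1/(2+2\Omega)$ and $\tau\ge\tau_0$. If $V_\tau<c_1\varphi(\tau)$, then $\hat t>\tau$ or $\hat t=\bar t$.*

PROOF. Work with the slab $\hat\gamma$, which belongs to $\Gamma$ under either method, and the weight $w=\varphi(\tau)/\{\varphi(\tau)+g(\tau)\}$. Then $O(\tau)=1$. By Lemma 1(a),
$$|\log O(x)|\ge|x^2-\tau^2|/2-\Omega|x-\tau|,\qquad x\ge0.$$
It follows that $0\le\pi'=\pi(1-\pi)\mu_1\le k$ on $[0,\infty)$, and that
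$$\bar\pi:=\int\pi\varphi\le c\tau e^{\Omega\tau}\varphi(\tau).$$

Let $G(x)=\int_x^\infty g$. The bound on $(\log g)'$ gives $G\ge g/\Omega$, and hence $G(\tau)\ge e^{-\Omega\tau}/2$. For $\tau\ge\tau_0$ we therefore have $\bar\pi\le G(\tau)/2$ and $\varphi(\tau)\le G(\tau)$. Also $\int\pi g\ge G(\tau)$, since $\pi\ge1/2$ outside $[-\tau,\tau]$. The identity $w=\int\pi f_{w,\hat\gamma}$ now yields
$$w-\bar\pi=w\Big(\int\pi g-\bar\pi\Big)\ge\frac{\varphi(\tau)G(\tau)}{2\{\varphi(\tau)+g(\tau)\}}\ge c_1\varphi(\tau).$$
On the other hand,
$$\langle\pi(Z)\rangle-\bar\pi=\int_0^\infty\pi'(x)\{\langle I[|Z|>x]\rangle-P_0(x)\}\,dx\le V_\tau.$$
Thus the derivative (3) is negative at $w$. By concavity, either $\hat w$ is the smallest feasible weight, so that $\hat t=\bar t$, or $\hat w\le w$. In the latter case $\hat t\ge t(w,\hat\gamma)>\tau$, by Lemma 1(b). □

*Concentration under dependence.* We use Theorem 1(i) of [5] in the following form. If $\xi$ is a centered Gaussian vector with unit variances and covariance at most $\vartheta I$, then for nonnegative measurable $f_i$,
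$$E\prod_if_i(\xi_i)\le\prod_i\{Ef_i(\xi_i)^\vartheta\}^{1/\vartheta}.$$

Put $m'=m/\Omega$ and $\vartheta=n/m'$. Let $F=n^{-1}\sum_iI[\xi_i\in S_i]$ for fixed Borel sets $S_i$, and let $\bar F=EF$. Then $Ee^{um'F}\le\exp\{m'\bar F(e^u-1)\}$ for $u\ge0$. Chernoff's bound, together with
$$y\log(y/\bar F)-y+\bar F\ge(y^{1/2}-\bar F^{1/2})^2,$$
gives
$$P(F^{1/2}-\bar F^{1/2}\ge x)\le e^{-m'x^2},\qquad x>0. \tag{16}$$

**LEMMA 4.** *If $\tau_0\le\tau\le(2\log m)^{1/2}$ and $D(\tau)\le\omega(\tau)$, then*
$$P\{V_\tau\ge c_1\varphi(\tau),\ v\ge v_0\}\le2\exp\{-c'm\varphi(\tau)\}.$$

PROOF. Put $F(x)=\langle I[|X|>v_0x]\rangle$ and $P_1(x)=EF(x)\ge P_0(x)$. When $v\ge v_0$, we have $\langle I[|Z|>x]\rangle\le F(x)$.

*The mean.* We first show that
$$\int_0^\infty(P_1-P_0)k\le c\varphi(\tau)/\tau. \tag{17}$$
The left side equals $\langle B(\mu)\rangle$, where
$$B(u)=\int_0^\infty\{P(|u+\xi_1|>v_0x)-P_0(x)\}k(x)\,dx.$$
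Let $d=e^{-(\Omega+1)\tau}$. For large $\tau_0$ we have $1-v_0\le e^{-\tau^2/8}\le d\le1/10$. We divide the coordinates into three groups.

(i) The proportion with $|\mu_i|>\tau/4$ is at most $(4/\tau)^qD(\tau)\le4^q\varphi(\tau)/\tau$. For these we use $B\le c$, which follows from (15).

(ii) The proportion with $d<|\mu_i|\le\tau/4$ is at most $d^{-q}\omega(\tau)$. For these,
$$B(\mu_i)\le\int_0^{\tau/2}k+cP(|\xi_1|>\tau/5)\le ce^{-\tau^2/50}.$$
Their total contribution is at most $c\varphi(\tau)/\tau$.

(iii) If $|u|\le d$ and $x\le2\tau$, the difference of probabilities in $B(u)$ is at most
$$P\{x-d(1+x)<|\xi_1|\le x\}\le cd\tau\varphi(x).$$
On this range, $\varphi k\le2\tau e^{\Omega\tau}\varphi(\tau)$. For $x>2\tau$ we have $k(x)\le xe^{-(x^2-\tau^2)/4}$. Hence
$$B(u)\le c\tau^3e^{-\tau}\varphi(\tau)+2e^{-3\tau^2/4}\le c\varphi(\tau)/\tau.$$

This proves (17).

*The fluctuation.* Let $\Delta=(F^{1/2}-P_1^{1/2})_+$ and $W=\int\Delta^2k^*/\int k^*$. Since $P_1^{1/2}\le P_0^{1/2}+(P_1-P_0)^{1/2}$,
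$$F-P_0\le2(P_1-P_0)+2\Delta^2+2\Delta P_0^{1/2}.$$
By (15), (17) and the Cauchy–Schwarz inequality, on $\{v\ge v_0\}$,
$$V_\tau\le c\big[\varphi(\tau)/\tau+W+\{W\varphi(\tau)\}^{1/2}\big].$$
For large $\tau_0$, the event in the lemma therefore implies $W\ge c'\varphi(\tau)$. By (16), $E\exp\{m'\Delta(x)^2/2\}\le2$ for each $x$. Jensen's inequality gives $Ee^{m'W/2}\le2$, and Markov's inequality completes the proof. □

### 4.5. *Proof of Theorem 4.*

*Reductions.* Write $\mathcal L=\langle|\hat\mu-\mu|^q\rangle$. Taking all coordinates and $\tau=1$ in (11) gives $\mathcal L\le c(U^q+\langle|\xi|^q\rangle)$. Thus, for every event $\mathcal E$,
$$E\mathcal LI[\mathcal E]\le cQP(\mathcal E)^{1/2}. \tag{18}$$
This proves the theorem when $m$ is bounded. It also does so when $D(\tau_0)>\omega(\tau_0)$, since then $\Psi(\mu)\ge c$. We exclude both cases.

The function $D$ is nondecreasing, and we may suppose that $\omega$ decreases on $[\tau_0,\infty)$. Define $\tau_\mu\ge\tau_0$ by $D(\tau_\mu)=\omega(\tau_\mu)$, with $\tau_\mu=\infty$ if $\mu=0$. Then $D\le\omega$ on $[\tau_0,\tau_\mu]$. Considering $\tau$ on either side of $\tau_\mu$ in the definition of $\Psi$ shows that
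$$D(\tau_\mu)=\omega(\tau_\mu)\le c\Psi(\mu). \tag{19}$$

*Risk when the threshold is large.* We claim that, for fixed $\tau\in[\tau_0,t_A]$,
$$E\mathcal LI[T\ge\tau,\ v\ge v_0]\le cQ\{D(\tau)+\omega(\tau)\}. \tag{20}$$
For the coordinates in $\mathcal I=\{i:|\mu_i|>\tau\}$, use $|\hat\mu_i-\mu_i|\le|X_i-\hat\mu_i|+|\xi_i|$, the bound (11), and $\tau^q|\mathcal I|/n\le D(\tau)$.

For the other coordinates, Lemma 1(d) gives, on the event in (20),
$$|\hat\mu_i|^q\le c|X_i|^q\chi_\tau(X_i/v_0)\le c|X_i|^q\chi_\tau(X_i).$$
The last step uses $\tau^2(v_0^{-2}-1)\le c$. It is therefore enough to prove
$$E|X_i|^q\chi_\tau(X_i)\le c\{|\mu_i|^q+\omega(\tau)\}. \tag{21}$$
This is clear if $|\mu_i|\ge1$. Otherwise, use
$$\varphi(x-\mu_i)\le\varphi(x)e^{|\mu_ix|},\qquad\chi_\tau(x)\varphi(x)\le\varphi(\tau)\exp\big(-c'\tau\,\big||x|-\tau\big|\big).$$
For large $\tau_0$, integration bounds the left side of (21) by $c\,\omega(\tau)e^{|\mu_i|\tau}$. If $|\mu_i|\le1/\tau$, this is at most $c\,\omega(\tau)$. If $1/\tau<|\mu_i|<1$, it is at most $c\tau^{-q}\le c|\mu_i|^q$. This proves (21), and hence (20).

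*The case $A=0$.* Define $t_2>0$ by $m\varphi(t_2)=c_3\log m$, with $c_3$ a large constant, and let $\tau=\tau_\mu\wedge t_2$. By (9) and Lemmas 3 and 4, the event in (20) fails with probability at most $cm^{-2}$. Moreover,
$$D(\tau)+\omega(\tau)\le2\omega(\tau_\mu)+2\omega(t_2)\le c\{\Psi(\mu)+e_0(m)\}.$$
The result follows from (18) and (20).

*The case $A>0$.* We have $m\varphi(t_*)=(2\pi)^{-1/2}(\log m)^{5/2}$ and $t_*<\bar t$. Apply Lemmas 3 and 4 at $\tau_\mu\wedge t_*$. Outside an event of probability at most $cm^{-4-2A}$, we get $v\ge v_0$ and $\hat t>\tau_\mu\wedge t_*$. By (18), the exceptional event contributes at most $cQe_A(m)$.

If $\tau_\mu\le t_*$, then $T\ge\tau_\mu$ outside this event, and (19) and (20) apply with $\tau=\tau_\mu$. If $\tau_\mu>t_*$, then $T=t_A$ outside it. We use (20) with $\tau=t_A$, noting that
$$D(t_A)\le(t_A/t_*)^qD(t_*)\le c\Psi(\mu),\qquad\omega(t_A)\le ce_A(m).\qquad\square$$

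### 4.6. *Proof of Theorem 1.*

At level $j$, let $\mu_j$ list the $n_j$ coefficients divided by $\epsilon$, and put $v=\hat\epsilon/\epsilon$. Define $\zeta_j$ and the real number $j_1$ by
$$\zeta_j=(C/\epsilon)2^{-(\alpha+1/2)j}=2^{(\alpha+1/2)(j_1-j)}.$$
On $\Theta(C)$ we have $\langle|\mu_j|^p\rangle^{1/p}\le c\zeta_j$. The signal may thus be dense below level $j_1$, and becomes progressively sparser above it. We shall use the identities
$$sq+1=q(\sigma+\tfrac12),\qquad ap-sq=p(\alpha+\tfrac12)-q(\sigma+\tfrac12).$$

*Scaling coefficients and unobserved levels.* The scaling coefficients contribute at most $c\epsilon^q$. Comparison of the $\ell_p$ and $\ell_q$ norms gives
$$2^{sqj}\|\theta_{j,l}\|_q^q\le C^q2^{-r''qj}, \tag{22}$$
so the levels $j\ge J$ contribute at most $cC^qN^{-r''q}$.

*The estimated noise level.* Let $z_0$ be the upper normal quartile and let $0<y<1$. If $v<1-y$, then at least half the entries of $Y_{J-1}/\epsilon$ have absolute value below $z_0(1-y)$. Whatever its mean, each entry does so with probability at most $1/2-c'y$. By (16),
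$$P(v<1-y)\le\exp(-c'm_{J-1}y^2).$$
Taking $y=m_j^{-1/4}$ verifies (9) at every level $j<J$, after enlarging $\Omega$.

In the other direction, apply Markov's inequality to the empirical moment of order $p\wedge1$. This gives $v\le c(\zeta_J+\langle|\xi_{J-1}|\rangle)$. Set $\bar v=1\vee\zeta_J$ if the noise level is estimated, and $\bar v=1$ if it is known. Each moment of $v/\bar v$ is then bounded.

For Method I we have $U=v$. For Method II, the assumption $\lambda\le p$ gives $M\le c(1+S/v)$, where $S=\zeta_j+\langle|\xi_j|\rangle$. Since $v^2\log(e+S/v)$ increases with $v$,
$$U^2\le c(v\vee\bar v)^2\log(e+S/\bar v).$$
In both cases, therefore, $Q\le c\bar v^q\log^{q/2}(e+\zeta_j/\bar v)$. Theorem 4 yields
$$R_j\le c\,\epsilon^q2^{(sq+1)j}\,\bar v^q\log^{q/2}(e+\zeta_j/\bar v)\,\{\Psi(\mu_j)+e_A(m_j)\}. \tag{23}$$

The factor in braces is always bounded. If $\bar v>1$, then $\zeta_j/\bar v=2^{(\alpha+1/2)(J-j)}$, and so
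$$R_j\le cC^qN^{-(\alpha-\sigma)q}2^{-c'(J-j)}. \tag{24}$$
The sum is then absorbed in the middle term of (8). This case does not arise when $C\le N^\alpha$. From now on $\bar v=1$, and the middle term will not be needed again.

*Coarse levels.* For $j\le j_1$, the bound (23) gives
$$R_j\le c\,\epsilon^q2^{(sq+1)j}(1+j_1-j)^{q/2}\le cC^{(1-2r)q}N^{-rq}2^{-c'|j-j_1|}. \tag{25}$$

*Fine levels.* For $j_1<j<J$, the logarithm in (23) is bounded. The terms $e_A(m_j)$ contribute at most
$$c\,\epsilon^q\sum_{L\le j<J}2^{(sq+1)j}e_A(m_j)\le cN^{-q/2}\log^\nu N, \tag{26}$$
by (6) and (7). It remains to sum $S_j=\epsilon^q2^{(sq+1)j}\Psi(\mu_j)$.

Letting $\tau\to\infty$ shows that $\Psi(\mu_j)\le\langle|\mu_j|^q\rangle$. By (22),
$$S_j\le cC^q2^{-r''qj}. \tag{27}$$
If $q>p$, we may also take $\tau^2=1+4p\log(1/\zeta_j)$. Then $D(\tau)\le c\tau^{q-p}\zeta_j^p$ and $\omega(\tau)\le c\zeta_j^p$, so
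$$S_j\le cC^p\epsilon^{q-p}2^{(sq-ap)j}(1+j-j_1)^{(q-p)/2}. \tag{28}$$

*Case 1: $ap>sq$.* Use (27) if $q\le p$ and (28) if $q>p$. In either case $S_j$ is bounded by the right side of (25). Summing over $j$ gives $c\Lambda(C,N)$.

*Case 2: $ap\le sq$.* Here $q>p$, $a>s>0$, $r''=a-s$ and $r'\le r$. If $C\le\epsilon$, then (25) and (27) sum to at most $c\epsilon^q$.

Suppose that $C>\epsilon$. The sum of (25) is then at most $c\Lambda(C,N)$, and $1+j-j_1\le c\log N$ for $j<J$. Put $\epsilon_1=\epsilon(\log N)^{1/2}$ and define $j_2$ by $2^{aj_2}=C/\epsilon_1$. Using (28) up to $j_2$ and (27) beyond it,
$$\sum_{j_1<j<J}S_j\le cC^p\epsilon_1^{q-p}\sum_{0\le j\le j_2\wedge J}2^{(sq-ap)j}+cC^q2^{-(a-s)qj_2}.$$
Now
$$C^p\epsilon_1^{q-p}2^{(sq-ap)j_2}=C^q2^{-(a-s)qj_2}=C^{(1-2r')q}\epsilon_1^{2r'q}.$$
If $ap<sq$, the remaining sum is geometric. If $ap=sq$, it has at most $c\log N$ equal terms. Both cases give $c\Lambda(C,N)$, and the proof is complete. □

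### 4.7. *Proof of Corollary 1.*

At level $j$, a shift by $2^{J-j}$ only permutes the coefficients. We therefore take $H_j=2^{J-j}$, $K_j=2^j$, and $\theta_{j,l}=0$ for $j\ge J$. The matrix $\Sigma_j$ is the Gram matrix of a union of $H_j$ orthonormal systems. By Bessel's inequality $\|\Sigma_j\|\le H_j$, so (6) holds with $\delta=1$.

By convexity, the mean squared error of $\hat f$ is at most the average of those of the separate reconstructions. By orthogonality, this average is $R_{N,2,0}(\theta)$. Apply Theorem 1, including its last assertion, with $q=2$ and $\sigma=A=0$. □

## 5. Further proofs and remarks.

### 5.1. *Proof of Theorem 2.*

The idea is that one very large coefficient can force the slab to be so wide that many moderate coefficients are assigned to the atom at zero.

Let $\beta=\min(1/2,\,1/p-1/\lambda)$. At a level of size $n=2^j$, put
$$\mu_1=\dots=\mu_{n-1}=y=\{(\beta/8)\log n\}^{1/2},\qquad\mu_n=n^{1/\lambda+\beta}.$$
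Set $\theta_j=\epsilon\mu$, and let all other levels vanish. For large $n$ we have $\|\mu\|_p^p\le2ny^p$. We can therefore choose $j<J$ so that $\theta\in\Theta(C)$ and $n^{2\alpha+1}\asymp N/\log N$.

With probability tending to one,
$$\sum_{i<n}Z_i^2\le2ny^2,\qquad\mu_n/2\le Z_n\le2\mu_n,\qquad\#\{i<n:|Z_i|\le2y\}\ge n/2.$$
We work on this event, with $n$ large.

Consider $w=1/2$ and $b=n^{-\beta}$. By Lemma 1(a) and (b), the squared threshold of this pair is at most $(2\beta+o(1))\log n$, so the pair is feasible. Bound its marginal density below by $\varphi(Z_i)/2$ for $i<n$. For $i=n$, use the lower bound on $g_b$ from the proof of Lemma 2, together with $(b\mu_n)^\lambda=n$. This gives
$$\ell(\hat w,\hat\gamma)\ge-ny^2-cn\ge-(\beta/4)\,n\log n. \tag{29}$$

Every marginal density is less than one, so (29) also bounds $\log f_{\hat w,\hat\gamma}(Z_n)$ from below. Splitting the convolution at $|u|=Z_n/2$ shows that
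$$f_{\hat w,\hat\gamma}(Z_n)\le\gamma_{\hat b}(\mu_n/4)+\varphi(\mu_n/4).$$
The last term is at most $e^{-c'n^2}$. The assumed upper bound on $\gamma_1$ therefore gives $(\hat b\mu_n)^\lambda\le cn\log n$. Consequently $g_{\hat b}\le\hat b\gamma_1(0)\le n^{-3\beta/4}$ everywhere.

Suppose that $\hat t\le2y$. By Lemma 1(b),
$$1-\hat w\le g_{\hat b}(\hat t)/\varphi(\hat t)\le cn^{-\beta/2}.$$
Then $f_{\hat w,\hat\gamma}\le cn^{-\beta/2}$ everywhere, which contradicts (29). Hence $T\ge\hat t>2y$, and at least $n/2$ coefficients of size $\epsilon y$ are estimated by zero. It follows that
$$R_{N,q,s}(\theta)\ge c\,n^{q(\sigma+1/2)}(\epsilon y)^q\ge c(N^{-1}\log N)^{rq}.\qquad\square$$

### 5.2. *Proof of Theorem 3.*

*Part* (a). The assumptions imply $ap>sq$. Choose $\tilde q>1$ such that
$$\tilde q(\sigma+\tfrac12)<\min\{p(\alpha+\tfrac12),\ \delta(1+A)\}.$$
Let $\tilde R_j$ be the risk at level $j$ for the indices $(\sigma,\tilde q)$. By Jensen's inequality, $R_j\le c\tilde R_j^{q/\tilde q}$.

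If $\bar v=1$, then (25), the terms of (26) and Case 1 of Section 4.6 give, for $L\le j<J$,
$$\tilde R_j^{1/\tilde q}\le c\{C^{1-2r}N^{-r}2^{-c'|j-j_1|}+N^{-1/2}2^{-c'j}\}.$$
If $\bar v>1$, use (24) instead. In each case the bounds decay geometrically, so they can be raised to the power $q$ and summed. The scaling coefficients and the levels $j\ge J$ are treated as before.

*Part* (b). Fix a small $\beta\in(0,1)$, and choose a level of size $n=2^j$ with $n^{a+2\beta/p}\asymp N^{1/2}$. Since $a\ge1/2$, we have $j<J$ for large $N$. Let $n_1=\lceil n^\beta\rceil$ coefficients at this level equal $2\epsilon\bar t$, where $\bar t=(2\log n)^{1/2}$, and let all other coefficients vanish. This array lies in $\Theta(C)$ for large $N$.

With probability tending to one, the $n_1$ corresponding $Z_i$ all exceed $\bar t$, and at least $n/4$ of the null coordinates have $|Z_i|\ge1$. We work on this event. Either $\hat w=1$ or (12) holds, and in both cases $\hat w\ge n_1/(2n)$. Lemma 1(a) and (b) then give $\hat t^2\le(2-2\beta+o(1))\log n$, so the threshold is not modified.

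For $|z|\ge1$, the posterior mean has absolute value at least $\pi(0)\mu_1(1)\ge c\hat w$. Here we use that $\log h$ is even and strictly convex, and that the slab is fixed. The null coordinates alone therefore give
$$R_{N,q,s}(\theta)^{1/q}\ge c\,\epsilon\,n^{\sigma+1/2}(n_1/n)\ge cN^{-1/2}n^{\sigma-1/2+\beta}.$$
As $\beta\to0$, the exponent of $N$ on the right tends to $-\tfrac12+(\sigma-\tfrac12)/(2a)$. Apart from logarithms, the exponent of $N$ in $\Lambda(C,N)^{1/q}$ is
$$-\frac12+\frac12\max\Big\{\frac{\sigma+1/2}{\alpha+1/2},\ \frac sa\Big\}.$$
The ratio $(\sigma-\tfrac12)/a$ exceeds the first entry of the maximum because $p(2\alpha+1)<2\sigma+1$. It exceeds the second because $q<1$. Taking $\beta$ small proves the claim. □

### 5.3. *What is not covered.*

Some restriction on dependence is necessary. If $\mu=0$ and all the $\xi_i$ coincide, then for a fixed slab $\hat w=1$ whenever $h(\xi_1)>1$. The average risk of the posterior median then does not tend to zero.

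Both methods prevent the slab from collapsing onto the atom at zero, and we make no claim when the parameter $b$ has no upper limit. Theorem 3 leaves open the boundary $p(2\alpha+1)=2\sigma+1$, the case $q=1$ beyond that boundary, and values of $A$ smaller than part (a) allows. Finally, Corollary 1 uses periodic transforms; we have not combined translation invariance with the boundary corrections of [12].
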